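# MEAN DISTANCES DETERMINE THE LAW OF A RANDOM ROOTED PHYLOGENETIC TREE

Claude

*Autonomous unpublished manuscript*

Two populations of trees can be compared through their mean distances to a variable reference tree. For a weighted Hamming distance, Busch et al. [*Ann. Appl. Stat.* **3** (2009) 542–563] showed that these means record only the node marginals, so the associated Kolmogorov–Smirnov-type test misses some alternatives. We consider the Billera–Holmes–Vogtmann space of rooted trees with $N$ labeled leaves, with lengths on interior and pendant edges and no edge above the root. We prove that, on this space, the mean geodesic distances determine every law with a finite first moment. The permutation test is therefore consistent against all such alternatives. The usual argument by negative type is unavailable: for $N\ge4$, no nonconstant continuous function of the distance is a positive definite kernel. The proof rests instead on a rigidity theorem for potentials at the edge of a wedge in even dimension. For unrooted trees, unlabeled trees and trees without pendant lengths, we obtain uniqueness under a support condition, which holds when edge lengths are bounded.

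**1. Introduction.** Let $P$ be the law of a random tree and $d$ a distance between trees. The *mean distance* from a tree $t$ to the population is

$$Pd(t):=\int d(t,s)\,P(ds). \tag{1}$$

Balding et al. (2009) based a two-sample test on this function. Given samples $\mathbf t=(t_1,\dots,t_n)$ and $\mathbf t'=(t'_1,\dots,t'_m)$ with laws $P$ and $Q$, their test, called the BFFS test, rejects $H_0:P=Q$ for large values of

$$W(\mathbf t,\mathbf t'):=\sup_t|\bar d(t,\mathbf t)-\bar d(t,\mathbf t')|, \tag{2}$$

where $\bar d(t,\mathbf t)=\frac1n\sum_i d(t,t_i)$. Busch et al. (2009) computed (2) by a maximal flow for a weighted Hamming distance, and used it to separate protein families.

The test detects every fixed alternative only if $Pd$ determines $P$. Busch et al. asked whether it does. For their distance the answer is negative: $Pd$ is equivalent to the list of node marginals, and they needed a Markov hypothesis to recover the law. Balding et al. (2009, Section 7) raised the question of other tree metrics, and discussed the space of Billera, Holmes and Vogtmann (2001). This space, which we call BHV space, is now a standard setting for the statistics of phylogenetic trees.

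We prove that on the BHV space of rooted trees with pendant edge lengths, $Pd$ determines $P$ whenever the first moment is finite. There is no hypothesis on the dependence structure, support or smoothness of the law. After centering (1), no moment is needed either. The result also holds on the compact space of trees whose edge lengths are at most a given constant, with reference trees taken in that same space.

Uniqueness theorems for (1) are known in several other spaces. In a space of negative type, uniqueness is equivalent to strong negative type [Lyons (2013), Remark 3.4]. This covers Euclidean and separable Hilbert spaces, real hyperbolic spaces and open hemispheres [Lyons (2013, 2014, 2020)]. For $L^p$ spaces with $1<p<\infty$, uniqueness is due to Linde (1986) and Gorin and Koldobskii (1987). These results use either positivity of a kernel or a linear structure. BHV space has no linear structure, and we show that with at least four leaves it has no nonconstant continuous positive definite radial kernel. Feragen, Lauze and Hauberg (2015) had shown that, on a nonflat geodesic space, the Gaussian kernel fails to be positive definite for some bandwidth. To our knowledge, uniqueness in BHV space was not known even for compactly supported laws.

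The obstacle is that the distance to a tree of another topology is only piecewise analytic. Mass far from $t$ can therefore create singularities of $Pd$ at $t$, and the Euclidean inversion formula cannot be applied one topology at a time. We use the fact that distant mass contributes a function which is analytic in the *pendant* lengths. The main step shows that, where two pendant lengths vanish, such a function cannot cancel the contribution of nearby mass. This step needs an even dimension, and a rooted binary tree has $2N-2$ edges. It is analogous to the theorem that corners always scatter [Blåsten, Päivärinta and Sylvester (2014)], although the proof is different.

Section 2 describes the tree space and Section 3 states the main results. In Section 4 we deduce uniqueness from two propositions on Euclidean potentials. Other tree spaces are treated in Section 5, and Section 6 lists what remains open. The remaining proofs are in the Appendix.

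**2. Rooted trees with edge lengths.** Fix $N\ge2$. A *cluster* is a nonempty proper subset of $\{1,\dots,N\}$; it stands for the edge having those leaves below it. Two clusters are *compatible* if they are nested or disjoint. A *tree* is a function $t$ from the clusters to $[0,\infty)$ whose support is pairwise compatible. The singletons are the pendant edges, and they are compatible with every cluster.

The set $\mathcal T_N$ of trees is a union of coordinate orthants of dimension $2N-2$, one for each rooted binary topology. The BHV distance $d(t,s)$ is the infimum of the Euclidean lengths of paths from $t$ to $s$ in $\mathcal T_N$. Within one orthant it is the Euclidean distance. For $0<b<\infty$, let $\mathcal T_N(b)$ be the subspace of trees with all lengths at most $b$.

Our uniqueness proof uses only the following structure. Call a separable metric space $Y$ *piecewise flat of dimension $\ell$* if there are closed sets

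$$\varnothing=Y_{-1}\subset Y_0\subset\dots\subset Y_\ell=Y$$

such that, with $S_j:=Y_j\setminus Y_{j-1}$,

(a) each point of $S_j$ has an open neighborhood in $Y_j$ isometric to an open ball of $\mathbb R^j$;

(b) $S_\ell$ is dense in $Y$.

We give $Y\times\mathbb R^2$ and its subsets the distance

$$d((y,w),(y',w'))^2=d_Y(y,y')^2+|w-w'|^2. \tag{3}$$

Let $w=(t(\{1\}),t(\{2\}))$ and let $y$ collect the other coordinates of a tree. Then $\mathcal T_N$ and $\mathcal T_N(b)$ have the form $Y\times I^2$, with $I=[0,\infty)$ and $I=[0,b]$ respectively. In both cases $Y$ is piecewise flat of dimension $2N-4$: take for $Y_j$ the points with at most $j$ coordinates in the interior of $I$.

**3. Mean distances and the two-sample test.** Fix a base point $o$. For a finite signed Borel measure $\mu$, define the centered mean distance

$$F_\mu(t):=\int\big(d(t,s)-d(o,s)\big)\,\mu(ds). \tag{4}$$

By the triangle inequality, $F_\mu$ is finite and Lipschitz.

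THEOREM 3.1. *Let $X=Y\times I^2$, where $Y$ is piecewise flat of even dimension and $I$ is $[0,\infty)$ or $[0,b]$. If $\mu$ is a finite signed measure on $X$ and $F_\mu=0$ on $X$, then $\mu=0$.*

*In particular, let $P$ and $Q$ be laws with finite first moments on $X=\mathcal T_N$ or $X=\mathcal T_N(b)$, $N\ge2$. If $Pd(t)=Qd(t)$ for all $t\in X$, then $P=Q$.*

The proof is in Section 4.

To perform the test one need not compute the whole supremum (2). Fix a dense sequence of reference trees, and let $W_M$ be the supremum in (2) over its first $M$ terms, so that $W_\infty=W$. The permutation test of level $\alpha\in(0,1)$ considers all splittings of the pooled sample into groups of sizes $n$ and $m$. It rejects when at most a fraction $\alpha$ of them give a statistic at least as large as the observed one. Under $H_0$, exchangeability bounds the rejection probability by $\alpha$.

COROLLARY 3.2. *Let $P\ne Q$ have finite first moments on $\mathcal T_N$ or $\mathcal T_N(b)$, and take independent i.i.d. samples from them. Suppose $\min(n,m)\to\infty$, and either $M=\infty$ or $M\to\infty$. Then the permutation test based on $W_M$ rejects with probability tending to one.*

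For finite $M$ the statistic requires $M(n+m)$ distances. Each is computed in time polynomial in $N$ by the maximal flow algorithm of Owen and Provan (2011).

*About negative type.* The next result explains why Theorem 3.1 needs a different argument from the theorems of Lyons.

PROPOSITION 3.3. *Let $N\ge4$ and let $f:[0,\infty)\to\mathbb R$ be continuous. If $f(d(t,s))$ is a positive definite kernel on $\mathcal T_N$, then $f$ is constant.*

Here positive definite means that all finite Gram matrices are positive semidefinite. By Schoenberg's theorem, if $d^a$ had negative type for some $a>0$, then $\exp(-d^a)$ would be positive definite. So no power of $d$ has negative type when $N\ge4$, and the energy distance takes negative values. Corollary 3.2 and Proposition 3.3 are proved in Appendix A.4.

**4. Recovering the measure from $F_\mu$.** For a compactly supported finite signed measure $\mu$ on $\mathbb R^k$, put

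$$U_\mu(x):=\int|x-x'|\,\mu(dx').$$

We use two facts about this potential. The first is a support theorem of Holmgren type, in the spirit of Boman and Quinto (1987).

PROPOSITION 4.1. *Let $\varphi_\tau$ be a flow of translations $x\mapsto x+\tau v$ on $\mathbb R^k$, $v\neq0$, or the flow of dilations $x\mapsto e^\tau x$ on $\mathbb R^k\setminus\{0\}$. Let $J$ be a compact arc of an orbit. Suppose that, for $x$ in a neighborhood of $J$, the functions $\tau\mapsto U_\mu(\varphi_\tau x)$ extend holomorphically to a common disc about $0$, with a common bound. Then $J$ is either contained in $\operatorname{supp}\mu$ or disjoint from it.*

For the second, write $x=(w,z)\in\mathbb R^2\times\mathbb R^{k-2}$ and consider the wedge $\Omega:=\{w_1>0,\ w_2>0\}$.

PROPOSITION 4.2. *Let $k\ge2$ be even and let $\mu$ be supported in $\overline\Omega$. Let $G(w,z)$ be continuous near the origin of $\mathbb C^2\times\mathbb R^{k-2}$ and holomorphic in $w$. If $U_\mu=G$ at all points of $\Omega$ near the origin, then $\mu$ vanishes in a neighborhood of the origin.*

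Proposition 4.1 is proved in Appendix A.1, and Proposition 4.2 in Appendices A.2 and A.3. The following lemma transfers them to $Y\times\mathbb R^2$.

LEMMA 4.3. *Let $Y$ be piecewise flat, $\mu$ a finite signed measure carried by $Y_j\times\mathbb R^2$, and $y_0\in S_j$.*

(a) *Let $B$ be a small ball about $(y_0,w_0)$ in $Y_j\times\mathbb R^2$, identified with a ball of $\mathbb R^{j+2}$. Near its center, $F_\mu=U_{\mu|_B}-G$, where $G$ has a bounded continuous extension to complex $w$ which is holomorphic in $w$.*

(b) *Let $O\subset\mathbb R^2$ be open and connected. If $F_\mu=0$ on $Y\times O$, then $\{y_0\}\times O$ is either contained in $\operatorname{supp}\mu$ or disjoint from it.*

PROOF. Let $B$ have radius $4\delta$. Take $t=(y,w)$ within $\delta$ of the center and $s=(y',w')\in(Y_j\times\mathbb R^2)\setminus B$, so that $d(t,s)\ge3\delta$. Replacing $w$ by $w+iv$ with $|v|<\delta$ turns (3) into

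$$d(t,s)^2-|v|^2+2i\,v\cdot(w-w').$$

Its real part is at least $8\delta^2$. Its principal square root is therefore holomorphic in $w+iv$, and it differs from $d(t,s)$ by at most $3\delta$. Subtracting $d(o,s)$ and integrating over $s\notin B$ proves (a). The constant $\int_B d(o,s)\mu(ds)$ is absorbed in $G$.

Under the hypothesis of (b), we have $U_{\mu|_B}=G$ near each point of $\{y_0\}\times O$. Apply Proposition 4.1 to short segments in the $w$-plane through that point. It shows that $\{w\in O:(y_0,w)\in\operatorname{supp}\mu\}$ is open. This set is also closed in $O$. □

PROOF OF THEOREM 3.1. Regard $\mu$ as a measure on $Y\times\mathbb R^2$, and define $F_\mu$ on this larger space by (4). Let $\ell$ be the dimension of $Y$ and fix $y_0\in S_\ell$.

*Step 1. The corner is outside the support.* Apply Lemma 4.3(a) at $(y_0,0)$ with $j=\ell$. Near this point $X$ is the closed wedge in $\mathbb R^{\ell+2}$, and there $U_{\mu|_B}=G$. Since $\ell+2$ is even, Proposition 4.2 gives $(y_0,0)\notin\operatorname{supp}\mu$.

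*Step 2. $F_\mu$ vanishes on $Y\times\mathbb R^2$.* By Step 1 and Lemma 4.3(b), the support misses $\{y_0\}\times\operatorname{int}(I^2)$. It therefore misses $\{y_0\}\times O$, where $O$ is the union of $\operatorname{int}(I^2)$, $\mathbb R^2\setminus I^2$ and a small disc about $0$. This set is open, connected and dense. By Lemma 4.3(a) with $\mu|_B=0$, the function $F_\mu(y_0,\cdot)$ is real analytic on $O$. It vanishes on $\operatorname{int}(I^2)$, hence on $O$, and by continuity on $\mathbb R^2$. Since $S_\ell$ is dense, the claim follows.

*Step 3. Conclusion.* Suppose $\mu\ne0$. Let $j$ be the largest index such that $\operatorname{supp}\mu$ meets $S_j\times\mathbb R^2$, say at $(y_1,w)$. Then $\mu$ is carried by $Y_j\times\mathbb R^2$. Lemma 4.3(b) with $O=\mathbb R^2$ gives $\{y_1\}\times\mathbb R^2\subset\operatorname{supp}\mu$. This contradicts $\operatorname{supp}\mu\subset Y\times I^2$.

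For the last assertion of the theorem, take $\mu=P-Q$. □

**5. Generalizations.**

*Negative pendant lengths.* Step 3 does not use parity. Thus, for a piecewise flat $Y$ of any dimension, a measure on $Y\times I^2$ is determined by $F_\mu$ on $Y\times\mathbb R^2$. This covers all laws of unrooted trees, provided two pendant lengths of the reference tree may be negative.

*More general trees.* An *orthant space* is a finite union of closed coordinate orthants of $[0,\infty)^E$, with $E$ finite, equipped with its path metric. We exclude the one-point space. Examples are the spaces of unrooted trees and of trees without pendant lengths. Trees with unlabeled leaves form the quotient of an orthant space by a group of coordinate permutations; the quotient distance is the minimum over the group.

THEOREM 5.1. *Let $X$ be an orthant space, or its quotient by a group of coordinate permutations preserving it. If $\mu\ne0$ is a finite signed measure with $F_\mu=0$ on $X$, then $\operatorname{supp}\mu$ contains a whole ray $\{rt:r>0\}$ with $t\neq0$. In particular, the mean distances to the points of $X$ distinguish any two compactly supported laws.*

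PROOF. An orthant space is the Euclidean cone over its unit sphere [Bridson and Haefliger (1999), Chapter I.5]. That is,

$$d(rt,s)^2=(r|t|-|s|\cos\vartheta)^2+|s|^2\sin^2\vartheta, \tag{5}$$

where $\vartheta=\vartheta(t,s)\in[0,\pi]$ does not depend on $r>0$. The formula persists in the quotient, with $\vartheta$ minimized over the group.

Let $X_j$ be the closed set of points whose coordinates take at most $j$ distinct positive values. Near $t\in X_j\setminus X_{j-1}$, the points of $X_j$ have the same zeros and ties as $t$. They form an open subset of a $j$-dimensional linear space. A permutation fixing $t$ fixes this subset pointwise, so the chart is also locally isometric in the quotient.

Let $j$ be the least index such that $X_j$ carries $\mu$. We have $j\ge1$, because $F_\mu\ne0$ for a nonzero point mass. Choose $t\in\operatorname{supp}\mu\setminus X_{j-1}$. By (5), the proof of Lemma 4.3(a) applies at each point of the ray through $t$, with $r|t|$ in place of $w$. Proposition 4.1 for dilations then shows that the intersection of the support with this ray is open in the ray. It is also closed and nonempty. □

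**6. Final remarks.** On rooted BHV space with pendant lengths, the loss of information found by Busch et al. does not occur. Consistent tests can also be built by embedding the trees in a Euclidean space, or from the whole distributions of the distances [see Dubey, Chen and Müller (2024)]. Theorem 3.1 shows that the first moments of the intrinsic distances already suffice.

Two questions remain open. The first is a rate: our proof gives no explicit lower bound on $\sup|Pd-Qd|$. The second is whether the support condition of Theorem 5.1 can be removed, notably for unrooted trees, whose space has odd dimension. Proposition 4.2 is false for odd $k\geq3$. Indeed, let $\zeta$ be a smooth cutoff equal to one near the origin and put $f=\zeta\,(w_1w_2)^{k+2}\mathbf 1_\Omega$. The potential of $\mu=\Delta^{(k+1)/2}f$ is a multiple of $f$, which is a polynomial in $\Omega$ near the origin.

## APPENDIX

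Write $K_a(x)=|x|^a$ on $\mathbb R^k$. For $a>2-k$,

$$\Delta K_a=a(a+k-2)K_{a-2} \tag{A.1}$$

in the sense of distributions.

**A.1. Propagation of the support.**

PROOF OF PROPOSITION 4.1. For $f\in C_c^\infty(\mathbb R^k)$ we have $f=K_1*\psi$, where $\psi$ is a constant multiple of $(-\Delta)^{(k+1)/2}f$. This is the Riesz inversion formula. By (A.1), it reduces for odd $k$ to inverting $-\Delta$, and for even $k$ to the fact that a multiple of $K_{1-k}$ inverts $(-\Delta)^{1/2}$ [Landkof (1972), Chapter I]. The function $\psi$ is smooth, and off the support of $f$,

$$\psi(x)=c\int|x-x'|^{-2k-1}f(x')\,dx', \tag{A.2}$$

with $c=0$ for odd $k$. By Fubini's theorem,

$$m_f(\tau):=\int f(\varphi_{-\tau}x)\,\mu(dx)=\lambda(\tau)\int U_\mu(\varphi_\tau x)\psi(x)\,dx,$$

where $\lambda=1$ for translations and $\lambda=e^{-\tau}$ for dilations.

Use coordinates $(a,y)$ in which the flow is $a\mapsto a+\tau$; for dilations these are $(\log|x|,x/|x|)$. Absorb the Jacobian into $\psi$. Suppose $f$ is supported in a small open box $\mathcal B=(a_0,a_1)\times\mathcal B'$ whose closure lies in the given neighborhood of $J$. Then

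$$\begin{aligned}\frac{m_f(\tau)}{\lambda(\tau)}={}&\int_{\mathcal B}U_\mu(a+\tau,y)\psi(a,y)\,da\,dy+\int_{\mathcal B^c}U_\mu(a,y)\psi(a-\tau,y)\,da\,dy\\&+\int_{\mathcal B'}\Big(\int_{a_0}^{a_0+\tau}-\int_{a_1}^{a_1+\tau}\Big)U_\mu(a,y)\psi(a-\tau,y)\,da\,dy.\end{aligned}$$

The first term is analytic near $\tau=0$ by hypothesis. The second is analytic by (A.2), because $|x-x'|\ge c'(1+|x|)$ for $x\notin\mathcal B$ and $x'\in\operatorname{supp}f$, while $U_\mu=O(1+|x|)$. In the third, both factors are holomorphic for $a$ near $a_0$ or $a_1$. So $m_f$ is analytic near $0$. By a partition of unity, this holds for every $f$ supported in the given neighborhood of $J$.

Suppose now that some $x_0\in J$ is outside $\operatorname{supp}\mu$, and let $f$ be supported close enough to $x_0$. Applying the above to the functions $f\circ\varphi_{-\tau}$ shows that $m_f$ is analytic on a neighborhood of $\{\tau:\varphi_\tau x_0\in J\}$. It vanishes near $0$, hence on this whole interval. Thus $J$ misses the support. □

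**A.2. Eigenfunctions of a slit sphere.** Write the points of $\mathbb R^3$ as $\xi=(w,h)$, and let

$$\gamma:=\{(\cos\theta,\sin\theta,0):0\le\theta\le\pi/2\}\subset S^2.$$

Consider the Dirichlet Laplacian of $S^2\setminus\gamma$ on real functions even in $h$. It has an orthonormal basis of eigenfunctions $\Phi_j$, with

$$-\Delta_{S^2}\Phi_j=\nu_j(\nu_j+1)\Phi_j\quad\text{off }\gamma,\qquad0<\nu_1\le\nu_2\le\cdots\to\infty.$$

Let $E_\nu$ be the finite-dimensional span of the $\Phi_j$ with $\nu_j=\nu$. For $\Phi\in E_\nu$, define its *density* $\sigma_\Phi(\theta)$, $0<\theta<\pi/2$, as twice its normal derivative into the upper hemisphere.

LEMMA A.1. (a) *Each $\Phi\in E_\nu$ is continuous, and*

$$\sigma_\Phi=O\big(\theta^{-1/2}+(\pi/2-\theta)^{-1/2}\big).$$

*As a distribution on $S^2$, $\Delta_{S^2}\Phi=-\nu(\nu+1)\Phi+\sigma_\Phi\,d\theta|_\gamma$. The map $\Phi\mapsto\sigma_\Phi$ is injective.*

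(b) *If $\Phi\in E_\nu$, and both $\sigma_\Phi\cos\theta$ and $\sigma_\Phi\sin\theta$ are densities of elements of $E_{\nu+1}$, then $\Phi=0$.*

PROOF. Use Mercator coordinates $(\theta,\eta)$, with $h=\tanh\eta$. The equation becomes

$$\Phi_{\theta\theta}+\Phi_{\eta\eta}+\nu(\nu+1)\operatorname{sech}^2(\eta)\,\Phi=0.$$

Near the tip $\theta=0$, put $\theta+i\eta=\zeta^2$ with $\operatorname{Im}\zeta>0$. Then $\Phi$ is an $H^1$ solution of $\Delta_\zeta\Phi+c(\zeta)\Phi=0$ on a half disc, vanishing on the diameter. The coefficient is real analytic and $c(\bar\zeta)=c(\zeta)$. So the odd reflection of $\Phi$ is real analytic near $\zeta=0$. It is also even in $\operatorname{Re}\zeta$, because $\Phi$ is even in $h$. Hence

$$\Phi=A\operatorname{Im}\zeta+O(|\zeta|^3),\qquad\partial_\theta\Phi=\tfrac A2\operatorname{Im}\zeta^{-1}+O(|\zeta|),\qquad\sigma_\Phi=A\theta^{-1/2}+O(\theta^{1/2}) \tag{A.3}$$

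for a constant $A=A(\Phi)$, and these expansions may be differentiated. Let $B(\Phi)$ be the corresponding constant at the other tip.

The bounds and the distributional identity in (a) follow from (A.3) and Green's formula. If $\sigma_\Phi=0$, then $\Phi$ is an analytic eigenfunction on the whole sphere with zero Cauchy data on an arc, so $\Phi=0$.

For (b) we use an identity of Rellich–Pohozaev type [compare Ros-Oton and Serra (2014)]. The functions $\Phi$ and $\partial_\theta\Phi$ solve the same equation and vanish on both sides of the open slit. Apply Green's formula to them outside small discs about the tips. At the first tip, with $\zeta=re^{i\vartheta}$, (A.3) gives

$$\int_0^\pi\big(\Phi\,\partial_r\partial_\theta\Phi-\partial_\theta\Phi\,\partial_r\Phi\big)\,r\,d\vartheta\longrightarrow\frac\pi2A^2\qquad(r\to0).$$

The reflection exchanging the tips reverses $\partial_\theta$, so the second tip contributes $-\frac\pi2B^2$. Therefore

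$$A(\Phi)^2=B(\Phi)^2\quad\text{for every eigenfunction }\Phi. \tag{A.4}$$

If both constants vanish, then by (A.3) the function $\partial_\theta\Phi$ is continuous, vanishes on $\gamma$ and has finite Dirichlet energy. It then belongs to the same eigenspace, with density $\sigma_\Phi'$.

Let $\mathcal N$ be the vector space of densities $\sigma=\sigma_\Phi$ satisfying the hypothesis of (b). The eigenfunction with density $\sigma\cos\theta$ has tip constants $A(\Phi)$ and $0$. By (A.4), $A(\Phi)=0$, and then $B(\Phi)=0$. So all tip constants of $\sigma$, $\sigma\cos\theta$ and $\sigma\sin\theta$ vanish, and their derivatives are densities in the same eigenspaces. The identities

$$\sigma'\cos\theta=(\sigma\cos\theta)'+\sigma\sin\theta,\qquad\sigma'\sin\theta=(\sigma\sin\theta)'-\sigma\cos\theta$$

now give $\sigma'\in\mathcal N$.

A basis of $\mathcal N$ thus solves a linear differential system with constant coefficients. By (A.3) it tends to zero as $\theta\to0$. Hence $\mathcal N=\{0\}$. □

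**A.3. Potentials in a wedge.** We expand a Newtonian potential at the edge of the wedge, following the method of Kondrat'ev (1967). Lemma A.1(b) will exclude a leading term, and a quantitative estimate will then show that the measure vanishes.

For a function $v$ on $(0,1)$ with values in a Hilbert space, put

$$\|v\|_p^2:=\int_0^1R^{-2p}\|v(R)\|^2\,\frac{dR}R.$$

This norm increases with $p$. Fix $p_0\in[-3/2,-1)$ with $p_0>-1-\nu_1$, and let

$$L_\nu:=R^{-2}(R\partial_R-\nu)(R\partial_R+\nu+1).$$

LEMMA A.2. *Let $\nu\ge\nu_1$, $p\ge p_0$, $p\ne\nu$, and put $a_p:=|p-\nu|(p+\nu+1)$. Suppose $L_\nu v=f$, with $\|v\|_{p_0}$ and $\|f\|_{p-2}$ finite. Then*

$$v=R^\nu c+v_1,\qquad\|v_1\|_p\le\|f\|_{p-2}/a_p,$$

*for a constant vector $c$. If moreover $p<\nu$ or $\|v\|_p<\infty$, then*

$$\|v\|_p\le\Big(1+\frac2{|p-\nu|}\Big)^{1/2}\Big(\|v\|_{p-2}+\frac2{a_p}\|f\|_{p-2}\Big). \tag{A.5}$$

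PROOF. Extend $f$ by zero to $R\ge1$. Solve $L_\nu v_1=f$ by taking the Fourier transform of $R^{-p}v_1$ in $\log R$. The symbol $(p+i\tau-\nu)(p+i\tau+\nu+1)$ has modulus at least $a_p$, which gives the bound on $v_1$. On $(0,1)$ we have $v-v_1=R^\nu c+R^{-\nu-1}c'$. Finiteness of $\|v\|_{p_0}$ forces $c'=0$.

If $p>\nu$ and $\|v\|_p<\infty$, then $c=0$. If $p<\nu$, then

$$\|R^\nu c\|_p=\Big(1+\frac2{\nu-p}\Big)^{1/2}\|R^\nu c\|_{p-2},\qquad\|R^\nu c\|_{p-2}\le\|v\|_{p-2}+\|v_1\|_p.$$

Both cases give (A.5). □

PROOF OF PROPOSITION 4.2. After a dilation, the hypothesis holds on $\{|w|\le3,\ |z|\le3\}$. Let $Z=\{|z|<1\}$. For $\chi\in C_c^\infty(Z)$, let $\mu_\chi$ be the convolution of $\mu$ with $\chi$ in the variable $z$. When $k=2$ there is no $z$, and this convolution is omitted. In Steps 1–3, $\kappa$ denotes any one of

$$\mu_\chi,\qquad w_1\mu_\chi,\qquad w_2\mu_\chi.$$

*Step 1. Reduction to a Newtonian potential.* Since $k$ is even, (A.1) shows that $K_{3-k}$ and $K_{1-k}$ are constant multiples of $\Delta^{k/2-1}K_1$ and $\Delta^{k/2}K_1$. Also,

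$$K_{1-k}*(w_i\mu_\chi)=w_i\,(K_{1-k}*\mu_\chi)-\frac1{3-k}\,\partial_{w_i}(K_{3-k}*\mu_\chi).$$

Consequently $K_{1-k}*\kappa$ agrees, almost everywhere in $\Omega\cap\{|w|<2,|z|<2\}$, with a function $g$ that is smooth on all of $\{|w|<2,|z|<2\}$. For $\kappa=\mu_\chi$, the function $g$ is a constant multiple of $\Delta^{k/2}(G*\chi)$.

Define on $\mathbb R^{k+1}$

$$V(x,h):=\int\big(|x-x'|^2+h^2\big)^{(1-k)/2}\kappa(dx').$$

Then $-\Delta V=c_k\,\kappa\otimes\delta_0(h)$ with $c_k>0$. For an integer $D\ge1$, put

$$H:=\sum_{l=0}^D\frac{(-1)^lh^{2l}}{(2l)!}\Delta_x^lg,\qquad q:=\Delta H=\frac{(-1)^Dh^{2D}}{(2D)!}\Delta_x^{D+1}g,\qquad u:=V-H.$$

The function $u$ is even in $h$. It vanishes almost everywhere on $\Omega\times\{0\}$ within its domain, and

$$c_k\,\kappa\otimes\delta_0=-\Delta u-q. \tag{A.6}$$

Write $\xi=(w,h)=R\omega$ with $\omega\in S^2$, and view these as functions of $R$ with values in $L^2(S^2\times Z)$. Let $\bar\mu$ be the projection of $|\mu|$ on the $w$-plane. Integrating the kernel over $z'$ gives

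$$|\partial_z^\beta V|\le C\|\partial^\beta\chi\|_\infty\int|\xi-(w',0)|^{-1}\,\bar\mu(dw').$$

Since $p_0<-1$, the integral $\int_{|\xi|<1}|\xi|^{-2p_0-3}|\xi-\xi'|^{-2}d\xi$ is bounded uniformly in $\xi'$. Minkowski's inequality yields

$$\|\partial_z^\beta V\|_{p_0}\le C\|\partial^\beta\chi\|_\infty. \tag{A.7}$$

*Step 2. Separation of variables.* Let $u_j(R,z)$ and $q_j(R,z)$ be the coefficients of $u$ and $q$ in the basis $(\Phi_j)$. We claim that, as distributions on $(0,1)\times Z$,

$$L_{\nu_j}u_j=-\Delta_zu_j-q_j. \tag{A.8}$$

Take $\Psi=f(R,z)\Phi_j(\omega)$ with $f\in C_c^\infty((0,1)\times Z)$. By Lemma A.1(a), $\Delta\Psi$ is the sum of the bounded function $(L_{\nu_j}f+\Delta_zf)\Phi_j$ and a measure on $\Omega\times\{0\}$ with density $O(w_1^{-1/2}+w_2^{-1/2})$.

Thus $|\Delta\Psi|$ gives mass $O(r^{k-1/2})$ to balls of radius $r$. The Newtonian potentials of $|\Delta\Psi|$ and $\Delta\Psi$ are therefore bounded and continuous, and the latter equals $-c_k\Psi$ at every point. By Fubini's theorem,

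$$\int V\,d(\Delta\Psi)=-c_k\int\Psi(x,0)\,\kappa(dx)=0,$$

because $\Psi$ vanishes on $\overline\Omega\times\{0\}$. Hence $\int u\,d(\Delta\Psi)=-\int q\Psi$. The surface part of $\Delta\Psi$ contributes nothing, since $u=0$ almost everywhere there. This proves (A.8), which may be differentiated in $z$.

*Step 3. The leading term.* Call the *order* of $\kappa$ the supremum of the $p$ such that $\|\partial_z^\beta u\|_p<\infty$ for all $\beta$, where $D$ is any integer with $2D>p$. The choice of $D$ does not matter, since increasing $D$ changes $u$ and its $z$-derivatives by $O(R^{2D+2})$. By (A.7), the order is at least $p_0$.

Suppose the order is a finite number $\lambda$. Choose $p\in(\lambda,\lambda+1)$ with no $\nu_j$ in $(\lambda,p]$, and take $2D>p$. Apply Lemma A.2 to $\partial_z^\beta u_j$.

For $\nu_j>p$, the constants in (A.5) are bounded in $j$, so these modes together have finite $p$-norm. For $\nu_j<\lambda$, the vector $c$ vanishes, because $\|\partial_z^\beta u_j\|_{\nu_j}<\infty$. Only finitely many $\nu_j$ are below $p$. Therefore

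$$\|\partial_z^\beta u-R^\lambda\Phi^\beta\|_p<\infty\quad\text{for some }\Phi^\beta\in L^2(Z;E_\lambda).$$

It follows that $\varepsilon^{-\lambda}\partial_z^\beta u(\varepsilon\xi,z)\to R^\lambda\Phi^\beta$ in $L^2_{\rm loc}$ as $\varepsilon\to0$. In particular, $\Phi^\beta=\partial_z^\beta\Phi$ with $\Phi:=\Phi^0$. Since $p$ exceeds the order, $\Phi\ne0$.

Rescale (A.6). The terms $\Delta_zu$ and $q$ disappear in the limit, and Lemma A.1(a) gives

$$c_k\,\varepsilon^{1-\lambda}\kappa(\varepsilon w,z)\longrightarrow-|w|^{\lambda-1}\sigma_{\Phi(\cdot,z)}(\theta)\,\mathbf 1_\Omega \tag{A.9}$$

as distributions on $\{w\ne0\}\times Z$, where $\theta=\arg w$. The limit is nonzero. If instead the order is infinite, the same rescaling shows that the left side of (A.9) tends to zero for every $\lambda$.

*Step 4. The order of $\mu_\chi$ is infinite.* Suppose it is $\lambda<\infty$. Multiplying (A.9) by $w_i$ shows that $\varepsilon^{-\lambda}(w_i\mu_\chi)(\varepsilon w,z)$ has a nonzero limit. By Step 3 applied to $w_i\mu_\chi$, this measure has order $\lambda+1$. Comparing the two expressions for the limit, we find that

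$$\sigma_{\Phi(\cdot,z)}\cos\theta\quad\text{and}\quad\sigma_{\Phi(\cdot,z)}\sin\theta$$

are densities of elements of $E_{\lambda+1}$, for almost every $z$. Lemma A.1(b) gives $\Phi=0$, a contradiction.

*Step 5. From infinite order to vanishing.* Since $G$ need not be analytic in $z$, we use Ehrenpreis's device of letting the mollifier depend on $D$ [Hörmander (1990), Sections 1.3–1.4]. From now on $C$ denotes constants independent of $D$ and $j$.

Fix an even smooth probability density supported in $Z$. Put $M=4D+k+3$, contract this density by the factor $M$, and let $\chi_D$ be the convolution of $M$ copies of the result. Then $\chi_D\in C_c^\infty(Z)$. It has mean zero and second moment at most $1/M$, so $\chi_D\to\delta_0$ weakly. Placing at most one derivative on each factor gives

$$\|\partial^\beta\chi_D\|_\infty\le C^DD^{|\beta|},\qquad|\beta|<M.$$

Take $\kappa=\mu_{\chi_D}$, and use the same $D$ in the definition of $H$. With Cauchy's estimates in $w$, we get $|\partial_x^\beta g|\le C^DD^{|\beta|}$ on $\{|w|\le1,|z|\le1\}$ for $|\beta|\le4D+2$. By (A.7) and $\sum_lD^{2l}/(2l)!\le e^D$,

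$$\|\Delta_z^iu\|_{p_0}\le C^DD^{2i},\qquad|\Delta_z^iq|\le C^DD^{2i}R^{2D},\qquad0\le i\le D. \tag{A.10}$$

Fix $j$. At least one of the sets $2\mathbb Z$ and $\frac12+2\mathbb Z$ is at distance at least $1/4$ from $\nu_j$. Let $p_1<\dots<p_D$ be its first $D$ nonnegative elements. Then $p_1-2\le p_0$ and $2D-2\le p_D<2D$. By Step 4, the $z$-derivatives of $u_j$ have finite norms at all these exponents. So (A.5) and (A.8) give, for $p\in\{p_1,\dots,p_D\}$,

$$\|\Delta_z^iu_j\|_p\le3\|\Delta_z^iu_j\|_{p-2}+\frac6{a_p}\Big(\|\Delta_z^{i+1}u_j\|_{p-2}+\|\Delta_z^iq_j\|_{p-2}\Big). \tag{A.11}$$

Among these exponents, the $l$th smallest value of $|p-\nu_j|$ is at least $l/4$, and the $l$th smallest value of $p+\nu_j+1$ is at least $l$. A product of $a_p$ over $i$ distinct exponents is thus at least $4^{-i}(i!)^2$. Iterating (A.11) $D$ times, we obtain

$$\|u_j\|_{2D-2}\le C^D\sum_{i=0}^D\frac{\|\Delta_z^iu_j\|_{p_0}+\|\Delta_z^iq_j\|_{2D-2}}{(i!)^2}.$$

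Take $\ell^2$ norms in $j$ and use (A.10). Since $\sum_iD^{2i}/(i!)^2\le e^{2D}$, this gives

$$\|u\|_{2D-2}\le C^D.$$

On $\{R<r\}\times Z$, the $L^2$ norms of $u$ and $q$ are therefore at most $C^Dr^{2D-2}$. For a small fixed $r$, both tend to zero as $D\to\infty$. By (A.6), $\mu_{\chi_D}\to0$ as distributions on $\{|w|<r\}\times Z$. Since $\mu_{\chi_D}\to\mu$, the measure $\mu$ vanishes there. □

**A.4. Consistency and positive definite kernels.**

PROOF OF COROLLARY 3.2. By Theorem 3.1 and continuity, some reference tree $t$ in the dense sequence satisfies $|Pd(t)-Qd(t)|=2c>0$. By the law of large numbers, the observed statistic exceeds $c$ with probability tending to one.

Let $W^*$ be the statistic for a uniformly random splitting. It is bounded by the largest difference between the two group averages of a 1-Lipschitz function vanishing at $o$. Given $\varepsilon>0$, choose a compact set $K$ with $\int_{K^c}d(o,s)(P+Q)(ds)<\varepsilon$. Partition $K$ into finitely many Borel sets of diameter less than $\varepsilon$.

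Conditionally on the pooled sample, the two frequencies of each cell have the same mean, and variances at most $1/n$ and $1/m$. Replacing the function by a constant on each cell costs at most $2\varepsilon$. The expected contribution of $K^c$ is at most $2\varepsilon$. Hence $\limsup\mathbb EW^*\le4\varepsilon$, and so $\mathbb EW^*\to0$. By Markov's inequality, the fraction of splittings with $W^*>c$ tends to zero in probability. □

PROOF OF PROPOSITION 3.3. Consider the trees supported on the clusters

$$\{1,2\},\quad\{1,2,3\},\quad\{2,3\},\quad\{2,3,4\},\quad\{1\}.$$

Setting all other coordinates to zero does not increase path lengths, so $d$ is the path metric of this subspace. Among the first four clusters, only consecutive ones are compatible. The subspace is therefore a planar sector of angle $3\pi/2$ times a half line. In cylindrical coordinates,

$$d^2=r^2+r'^2-2rr'\cos\big(\min(|\theta-\theta'|,\pi)\big)+(w-w')^2.$$

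Every finite subset of $\mathbb R^3$ can be translated into an octant, so $f(|x|)$ is positive definite on $\mathbb R^3$. By Bochner's theorem, it is the Fourier transform of a finite rotation invariant positive measure $\Lambda$. Thus $f(r)$ is a mixture of the functions $\sin(\rho r)/(\rho r)$, and is $C^1$ on $(0,\infty)$.

Suppose $f'(r_0)\ne0$ for some $r_0>0$. Take nonzero, nonnegative smooth functions $a(r)$, $b(w)$ and $\chi(\theta)$, supported very near $r_0/2$, $1$ and $0$ respectively, with $\chi$ even. For large $\lambda$, define

$$\mu_\pm=a(r)b(w)\chi(\theta-\theta_\pm)e^{i\lambda\theta}\,dr\,d\theta\,dw,\qquad\theta_-=\pi/4,\quad\theta_+=5\pi/4.$$

Write $\langle\mu,\mu'\rangle=\iint f(d)\,d\mu\,d\overline{\mu'}$. We show that this form violates the Cauchy–Schwarz inequality.

Put $g(x)=f(\sqrt x)$ and

$$J(\vartheta)=\int g\big(r^2+r'^2-2rr'\cos\vartheta+(w-w')^2\big)\,a(r)a(r')b(w)b(w')\,dr\,dr'\,dw\,dw'.$$

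Near $\vartheta=\pi$, the argument of $g$ can replace $r$ as an integration variable, so $J$ is smooth there. We have $J'(\pi)=0$. Also $J''(\pi)$ is the integral of $-2rr'g'$ against the same weights, so $J''(\pi)\ne0$. Now

$$\langle\mu_+,\mu_-\rangle=\int J(\min(\vartheta,\pi))\,(\chi*\chi)(\vartheta-\pi)\,e^{i\lambda\vartheta}\,d\vartheta.$$

The amplitude is $C^1$ and piecewise smooth, and its second derivative has a single nonzero jump. Integration by parts gives $|\langle\mu_+,\mu_-\rangle|\ge c\lambda^{-3}$ for large $\lambda$.

Each $\mu_\pm$ lies in one Euclidean octant. Its Fourier transform has the form $A_\lambda(\xi)\hat b(\eta)$, with $\xi\in\mathbb R^2$ and $\eta\in\mathbb R$. The planar function $\theta$ has Hessian determinant $-r^{-4}\ne0$. Stationary phase [Stein (1993), Chapter VIII] therefore gives $|A_\lambda|\le C/\lambda$ uniformly in $\xi$. For $|\xi|\le c\lambda$ with $c$ small, the phase has no critical point, and $|A_\lambda|\le C/\lambda^2$.

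On the sphere of radius $\rho$ in $\mathbb R^3$, the coordinate $\eta$ is uniformly distributed on $[-\rho,\rho]$. The average of $|\hat b|^2$ over this sphere is thus at most $C/\rho$. Consequently

$$\langle\mu_\pm,\mu_\pm\rangle=\int|\hat\mu_\pm|^2\,d\Lambda\le C\lambda^{-4}+C\lambda^{-3}\Lambda\{|(\xi,\eta)|\ge c\lambda\}=o(\lambda^{-3}).$$

This contradicts the Cauchy–Schwarz inequality. Hence $f'=0$ on $(0,\infty)$, and $f$ is constant. □
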